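\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}[proposition]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{\LARGE Fluctuations of non-linear Hawkes processes with inhibition on Erd\H{o}s--R\'enyi graphs of diverging degree, including the sparse critical case}
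\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\renewcommand{\thefootnote}{}
\footnotetext{\emph{AMS subject classification.} {\tt 60G55} (Primary), {\tt 60F17, 60K35} (Secondary).}
\footnotetext{\emph{Keywords and phrases.} Hawkes process; balanced network; sparse random graph; functional central limit theorem; filtering.}}

\begin{abstract}
\noindent
We consider a non-linear Hawkes process with bounded, smooth transfer function and $\mathcal C^1$ kernel on an Erd\H{o}s--R\'enyi graph with $N$ vertices and edge probability $q_N$. A vertex is excitatory with probability $p_N$ and inhibitory otherwise. The degree $Nq_N$ may diverge arbitrarily slowly, and the synaptic weight may be scaled in any way for which the mean and variance parameters of the input converge. With one exception, we prove propagation of chaos and a functional central limit theorem for the inputs, both averaged over the graph. If the limiting variance is positive, the central limit theorem requires a strictly positive transfer function. This extends a theorem of Stiefel for fixed $q$ and $p\neq\frac12$. In particular, for $p=\frac12$, weight $(Nq_N)^{-1/2}$ and $q_N\to0$, the inputs converge to independent self-consistent Gaussian processes, and their average has Gaussian fluctuations of order $\sqrt{q_N}$. The exception is the critical scaling on dense graphs. There we show that, apart from trivial cases, the average input does not concentrate.
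\end{abstract}

\section{Introduction}
A Hawkes process \cite{Hawkes} is a point process whose rate is determined by its own past points. In the non-linear version \cite{BM}, the rate is $h(I_t)$, where the input $I_t$ adds up a contribution $\varphi(t-s)$ for each earlier point $s$. Since these contributions may have either sign, networks of such processes serve as models for excitatory and inhibitory neurons. Two features of neural tissue motivate this paper: a neuron is connected to only a small fraction of the others, and its excitatory and inhibitory inputs can nearly cancel \cite{vVS}.

On the complete graph, the mean-field limit was found in \cite{DFH} and its fluctuations in \cite{Chevallier,HS}. Pfaffelhuber, Rotter and Stiefel \cite{PRS} make each vertex excitatory with probability $p$ and inhibitory otherwise. They treat both $p\ne\frac12$, with synaptic weight $1/N$, and the critical case $p=\frac12$, with weight $N^{-1/2}$. The latter scaling also appears in \cite{ELL}, with weights that are redrawn at each spike. Our starting point is the work of Stiefel \cite{Stiefel}, in which each edge is kept with a fixed probability $q$. For $p\neq\frac12$ and weight $1/N$, his Theorem~1 gives a deterministic limit of the inputs, asymptotic independence of the spike trains, and a central limit theorem with a common and a vertex-specific part. He leaves the critical case open and identifies the obstacle: one needs an a-priori estimate, at the scale of the central limit theorem, for the signed sum of the firing rates. A law of large numbers for diluted, inhomogeneous graphs is due to Agathe-Nerine \cite{AN}.

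\medskip
Here we prove the missing estimate, and use it to extend Stiefel's theorem to parameters $p_N$, $q_N$ and weights $\theta_N$ which all depend on $N$. We assume that $h$ is bounded with a bounded Lipschitz derivative, that $\varphi$ is $\mathcal C^1$, that $Nq_N\to\infty$, and that $\theta_NNq_N(2p_N-1)$ and $\theta_N^2Nq_N$ converge. These two numbers govern the mean and the variance of the input. The noise shared by all vertices has size $\eps_N=\theta_Nq_N\sqrt N$. Whenever $\eps_N\to0$, Theorem~\ref{T1} gives a mean-field limit, propagation of chaos and a central limit theorem at scale $\eps_N$. If the limiting variance is positive, the last statement also needs $h>0$ and $h\in\mathcal C^2$.

There are two main applications. In the non-critical case, we obtain a central limit theorem for every diverging degree, and find that the centering of \cite{Stiefel} is in general correct only for $Nq_N\gg\sqrt N$ (Corollary~\ref{cor1}). In the critical case, we obtain the limit and its fluctuations in the whole range $1\ll Nq_N\ll N$ (Corollary~\ref{cor2}). The condition $\eps_N\to0$ excludes only the critical scaling on dense graphs. It cannot be removed if $h(0)>0$ and $\varphi\not\equiv0$, because the average input then stays random (Proposition~\ref{p:sharp}). We do not identify its limit in that regime.

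\medskip
Related results are known for diffusions with pair interactions normalised by the degree. Central limit theorems on dense random graphs are in \cite{BBW}. Coppini, Lu\c{c}on and Poquet \cite{CLP} prove quenched versions, under $Nq_N^4\to\infty$ for global and $Nq_N^5\to\infty$ for local fluctuations, and Shkolnikov and Yeung \cite{SY} treat general interaction matrices under a denseness condition. Self-consistent Gaussian inputs go back to the dynamical mean-field theory of \cite{SCS}. They have been derived rigorously for diffusions with independent couplings of order $N^{-1/2}$ \cite{BAG,DLZ,AH,Touboul}. Our couplings may be sparse, and those leaving one vertex share a sign. In the critical case the signs add a rank-one matrix of diverging norm $\sqrt{Nq_N}$, which creates the common noise. Collective fluctuations of this kind were predicted for rate networks in the physics literature \cite{LS,HF}.

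\medskip
Our proof treats the graph as hidden. Given the signs and all spike trains, the sets of in-neighbours of different vertices are independent. This factorisation of the averaged likelihood is the starting point of Ben Arous and Guionnet \cite{BAG}, and the posterior law of the couplings is used by Arnese and Hu \cite{AH}, who handle the resulting anticipating integrals by Malliavin calculus. We use instead that the $N$ posterior densities are orthogonal martingales in one Hilbert space. Their average is therefore within $O(N^{-1/2})$ of the prior, whatever the values of $p_N,q_N,\theta_N$ (Proposition~\ref{p:key}). Since this is a bound in norm, it can be tested against functions which depend on the whole history of the network.

\section{Model and assumptions}
For a counting path $z$, write
\[Y_t(z):=\int_0^{t-}\varphi(t-s)\,dz_s.\]

\begin{definition}[Hawkes process on a signed random graph]
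Let $p_N\in[0,1]$, $q_N\in(0,1]$ and $\theta_N>0$. Let $U_j\in\{-1,1\}$ and $V_{ji}\in\{0,1\}$, $1\le i,j\le N$, be independent, with $\PP(U_j=1)=p_N$ and $\PP(V_{ji}=1)=q_N$. Given $(U,V)$, the counting processes $Z^{N,1},\dots,Z^{N,N}$ start at $0$, have no common jumps, and $Z^{N,i}$ has intensity $h(I^{N,i}_t)$, where
\[I^{N,i}_t:=\theta_N\sum_{j=1}^NU_jV_{ji}Y_t(Z^{N,j}).\]
The average input is $\overline I^N:=\frac1N\sum_{i=1}^NI^{N,i}$.
\end{definition}

\noindent
Probabilities and expectations include the randomness of $(U,V)$. We set
\[a_N:=\theta_NNq_N(2p_N-1),\qquad \sigma_N:=\theta_N\sqrt{Nq_N},\qquad \eps_N:=\theta_Nq_N\sqrt N=\sigma_N\sqrt{q_N}.\]

\begin{assumption}[Mean-field setting]\label{ass}
\leavevmode
\begin{enumerate}
\item The function $h\ge0$ is bounded and differentiable, $h'$ is bounded and Lipschitz, and $\varphi\in\mathcal C^1([0,\infty))$.
\item As $N\to\infty$, we have $Nq_N\to\infty$ and $(p_N,q_N,a_N,\sigma_N)\to(p,q,a,\sigma)\in[0,1]^2\times\R\times[0,\infty)$.
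\end{enumerate}
\end{assumption}

\begin{remark}[The three regimes]
Assumption~\ref{ass} implies $\theta_N\to0$ and $\eps_N\to\sigma\sqrt q$. We call $\sigma=0$ the non-critical case. If $\sigma>0$, then $p_N=\frac12+O((Nq_N)^{-1/2})$, and we speak of the sparse critical case if $q=0$ and of the dense critical case if $q>0$.
\end{remark}

\section{Results on the mean-field model}
A Cox process with intensity $h(X)$ is a point process which, given $X$, is Poisson with that intensity. The limit of a single vertex is a pair $(I,\bar Z)$, where $\bar Z$ is a Cox process with intensity $h(I)$ and
\begin{equation}\label{eq:limit}
I=m+\sigma\Gamma,\qquad m_t=a\,\E[Y_t(\bar Z)],\qquad \E[\Gamma_s\Gamma_t]=\gamma(s,t):=\E[Y_s(\bar Z)Y_t(\bar Z)].
\end{equation}
Here $\Gamma$ is a continuous centred Gaussian process, on which $\bar Z$ depends only through $I$.

For the centering we need the analogous equation at finite $N$. Let $\hat Z^N$ be a Cox process with intensity $h(\hat I^N)$, where
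\begin{equation}\label{eq:tree}
\hat I^N_t=\theta_N\sum_{j=1}^NU_jV_{j1}Y_t(\hat Z^{N,j}),
\end{equation}
and the $\hat Z^{N,j}$ are independent copies of $\hat Z^N$, independent of $(U,V)$. We put
\[m^N_t:=\E[\hat I^N_t]=a_N\,\E[Y_t(\hat Z^N)].\]
Both \eqref{eq:limit} and \eqref{eq:tree} have a unique solution in law; see Lemma~\ref{l:fixed}.

The common fluctuations are driven by a continuous centred Gaussian process $\xi$ with
\begin{equation}\label{eq:xi}
\E[\xi_s\xi_t]=\Cov(\bar Z_s,\bar Z_t)+4p(1-p)\,\E[\bar Z_s]\,\E[\bar Z_t].
\end{equation}
Integrals against $\xi$ are defined by integration by parts. The symbol $\Rightarrow$ stands for convergence in law of the right-continuous versions in the Skorohod topology on $[0,\infty)$.

\begin{theorem}[Mean-field limit and fluctuations]\label{T1}
Let Assumption~\ref{ass} hold with $\sigma q=0$, that is, $\eps_N\to0$.
\begin{enumerate}
\item We have $m^N\to m$ locally uniformly. For each $T>0$ there is $C<\infty$ such that, for all large $N$,
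\[\E\Big[\sup_{t\le T}|\overline I^N_t-m^N_t|\Big]\le C\eps_N.\]
If $(\sigma_N^2+\theta_N)\log N\to0$, then also $\max_{i\le N}\sup_{t\le T}|I^{N,i}_t-m_t|\to0$ in probability.
\item For each $n$, the pairs $(I^{N,i},Z^{N,i})$, $i\le n$, converge jointly in law to independent copies of $(I,\bar Z)$.
\item If $\sigma>0$, assume in addition that $h\in\mathcal C^2(\R)$ and $h(x)>0$ for all $x$. Then, for each $n$,
\[\Big(\frac{\overline I^N-m^N}{\eps_N},\Big(\frac{I^{N,i}-m^N}{\sigma_N}\Big)_{i\le n}\Big)\Rightarrow\Big(K,\big(\sqrt q\,K+\sqrt{1-q}\,\Gamma^i\big)_{i\le n}\Big).\]
The $\Gamma^i$ are independent copies of $\Gamma$, independent of $\xi$. The centred Gaussian process $K$ is given by the unique solution, with locally integrable $k_1,k_2$, of the linear system
\begin{equation}\label{eq:K}
\begin{aligned}
K_t&=\int_0^t\varphi(t-s)\big(d\xi_s+a\,k_1(s)\,ds\big),\\
\Sigma_{s,t}&=\int_0^{s\wedge t}\varphi(s-u)\varphi(t-u)k_1(u)\,du\\
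&\quad+\int_0^s\!\!\int_0^t\varphi(s-u)\varphi(t-u')k_2(u,u')\,du'\,du,\\
k_1(t)&=\E[h'(I_t)]K_t+\tfrac{\sigma^2}2\E[h''(I_t)]\Sigma_{t,t},\\
k_2(s,t)&=\E[h'(I_s)h(I_t)]K_s+\E[h(I_s)h'(I_t)]K_t+\sigma^2\E[h'(I_s)h'(I_t)]\Sigma_{s,t}\\
&\quad+\tfrac{\sigma^2}2\big(\E[h''(I_s)h(I_t)]\Sigma_{s,s}+\E[h(I_s)h''(I_t)]\Sigma_{t,t}\big).
\end{aligned}
\end{equation}
For $\sigma=0$, the terms with a factor $\sigma^2$ are omitted.
\end{enumerate}
\end{theorem}

\noindent
The theorem is proved in Section~\ref{ss:T1}, and the remaining results in Section~\ref{ss:cor}.

\subsection{The non-critical case}
For $\sigma=0$, the limit $I=m$ is deterministic and $\bar Z$ is a Poisson process. Equations \eqref{eq:limit} and \eqref{eq:K} become
\begin{equation}\label{eq:noncrit}
\begin{aligned}
m_t&=a\int_0^t\varphi(t-s)h(m_s)\,ds,\\
K_t&=\int_0^t\varphi(t-s)\Big(\big(Wh(m_s)+ah'(m_s)K_s\big)ds+\sqrt{h(m_s)}\,dB_s\Big),
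\end{aligned}
\end{equation}
with a Brownian motion $B$ and an independent $W\sim N(0,4p(1-p))$. Let $\bar m^N$ solve the first equation with $a_N$ in place of $a$. The next result says when this simpler centering can be used.

\begin{corollary}\label{cor1}
Let Assumption~\ref{ass} hold with $\sigma=0$, and let $\theta_N\sqrt N\to c\in[0,\infty]$.
\begin{enumerate}
\item If $c=0$, Theorem~\ref{T1}.3 holds with $\bar m^N$ in place of $m^N$.
\item Let $h\in\mathcal C^2(\R)$, and let $\beta$ solve
\[\beta_t=a\int_0^t\varphi(t-s)\Big(h'(m_s)\beta_s+\tfrac12h''(m_s)\gamma(s,s)\Big)ds.\]
If $0<c<\infty$, then $(\overline I^N-\bar m^N)/\eps_N\Rightarrow K+c\beta$. If $c=\infty$, then $(\overline I^N-\bar m^N)/\sigma_N^2\to\beta$ locally uniformly in probability.
\end{enumerate}
\end{corollary}

\begin{remark}[Comparison with \cite{Stiefel}]
Fix $p$ and $q>0$, and take $\theta_N=1/N$. Then $a=(2p-1)q$, $c=0$ and $\bar m^N=m$. Corollary~\ref{cor1}.1 gives the joint convergence
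\[\sqrt N(\overline I^N-m)\Rightarrow qK,\qquad\sqrt N(I^{N,i}-m)\Rightarrow qK+\sqrt{q(1-q)}\,\Gamma^i.\]
This is \cite[Theorem~1.3]{Stiefel}, without the assumption that $\sqrt h$ is Lipschitz. The first two parts of that theorem hold almost surely and need no derivative of $h$; we recover them in probability and in law, under Assumption~\ref{ass}. For fixed $q$, Corollary~\ref{cor1}.1 also applies with $\theta_N=1/(N(2p_N-1))$ as soon as $\sqrt N(p_N-\frac12)\to\infty$.
\end{remark}

\begin{remark}[The threshold $\sqrt N$ for the degree]
Fix $p\neq\frac12$ and take $\theta_N=1/(Nq_N)$. Then $\sqrt N(\overline I^N-m^N)\Rightarrow K$ whenever $Nq_N\to\infty$. Suppose that $h\in\mathcal C^2$ and $\varphi(0)h(0)h''(0)\ne0$. Since $\gamma(s,s)\sim\varphi(0)^2h(0)s$ as $s\to0$, we have $\beta\not\equiv0$. Hence $\sqrt N(\overline I^N-m)\Rightarrow K$ holds if and only if $Nq_N/\sqrt N\to\infty$.
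\end{remark}

\subsection{The critical case}
For $p_N=\frac12$ we have $a_N=0$, so no centering is needed.

\begin{corollary}\label{cor2}
Let Assumption~\ref{ass}.1 hold. Let $p_N=\frac12$, $q_N\to0$, $Nq_N\to\infty$ and $\theta_N=(Nq_N)^{-1/2}$. Let $(\Gamma,\bar Z)$ solve \eqref{eq:limit} with $a=0$ and $\sigma=1$. Then $(I^{N,i},Z^{N,i})$, $i\le n$, converge in law to independent copies of $(\Gamma,\bar Z)$. If $h\in\mathcal C^2$ and $h>0$, then
\[\big(q_N^{-1/2}\,\overline I^N,I^{N,1},\dots,I^{N,n}\big)\Rightarrow(\Gamma^0,\Gamma^1,\dots,\Gamma^n),\]
where $\Gamma^0,\dots,\Gamma^n$ are independent copies of $\Gamma$.
\end{corollary}

\noindent
Thus the average input fluctuates on a scale which is $\sqrt{Nq_N}$ times larger than for an average of $N$ independent inputs. The function $h=1+\frac2\pi\arctan$, used for the simulations in \cite{Stiefel}, satisfies all assumptions. In the critical window $2p_N-1\sim a(Nq_N)^{-1/2}$ with $a\ne0$, the common noise feeds back on itself through both the mean and the covariance of the input, as described by \eqref{eq:K}.

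The last result shows that the condition $\sigma q=0$ in Theorem~\ref{T1} is necessary. Note that all inputs vanish if $h(0)=0$ or $\varphi\equiv0$.

\begin{proposition}\label{p:sharp}
Let Assumption~\ref{ass} hold with $\sigma q>0$, $h(0)>0$ and $\varphi\not\equiv0$. Then there are no deterministic functions $c^N$ such that $\overline I^N-c^N\to0$ locally uniformly in probability.
\end{proposition}

\section{Proofs}
Section~\ref{ss:conv} deals with the deterministic equations. In Section~\ref{ss:reform} we describe the law of the graph given the spike trains, and in Section~\ref{ss:weights} we derive the main estimate from this description. The results are then proved in Sections~\ref{ss:T1} and~\ref{ss:cor}.

Throughout, Assumption~\ref{ass} holds and $h\not\equiv0$. We work on a fixed interval $[0,T]$, write $\theta=\theta_N$ and $Z^i=Z^{N,i}$, and take $N$ so large that $\theta\le1\le Nq_N$. The supremum norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the norm of $L^2(\PP)$. Constants $C$ depend only on $T,h,\varphi$ and $\sup_N(|a_N|+\sigma_N)$. A sequence of processes is $C$-tight if it is tight and all limit points are continuous.

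The $Z^i$ can be obtained by thinning independent Poisson processes of rate $\|h\|$. Hence, for each $\alpha\ge1$, the variable $\frac1N\sum_i\alpha^{Z^i_T}$ is bounded in every $L^k$, $k<\infty$, and is below a constant with probability tending to one. The same is true for $S_T$, where
\[S_t:=\frac1N\sum_{j=1}^N(1+Z^j_t)^2.\]

\subsection{Convolutions and the limit equations}\label{ss:conv}
As in \cite[Lemma~4.1]{Stiefel}, a convolution is controlled by its integrator. If $J_0=0$, integration by parts gives
\begin{equation}\label{eq:conv}
(\varphi*dJ)_t:=\int_0^t\varphi(t-s)\,dJ_s=\varphi(0)J_t+\int_0^t\varphi'(t-s)J_s\,ds,
\end{equation}
so $\|\varphi*dJ\|\le C\|J\|$.

We identify a counting path $z$ with its set of jump times. We write $|z|$ for the size of this set, $z|_t=z\cap[0,t]$, and $\cZ_t$ for the space of finite subsets of $(0,t]$. Let
\[\int_{\cZ_t}F(r)\,dr:=\sum_{n\ge0}\frac1{n!}\int_{[0,t]^n}F(\{s_1,\dots,s_n\})\,ds_1\cdots ds_n,\qquad |k|_t:=\int_{\cZ_t}3^{|r|}|k(r)|\,dr.\]
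Singling out the largest point gives, for $\alpha>0$ and $w\ge0$,
\begin{equation}\label{eq:volt}
\int_{\cZ_t\setminus\{\emptyset\}}\alpha^{|r|}w(\max r)\,dr=\int_0^t\alpha e^{\alpha s}w(s)\,ds.
\end{equation}

For a path $x$, put $g_r(x):=\prod_{s\in r}h(x_s)$. The law $\nu$ of a Cox process with intensity $h(X)$ has the correlation function $k(r)=\E[g_r(X)]$, meaning that $\int\sum_{r\subset z}F(r)\,\nu(dz)=\int_{\cZ_T}F(r)k(r)\,dr$; see \cite{DVJ}. Any function $f$ on $\cZ_T$ can be written as $f(z)=\sum_{r\subset z}f^\circ(r)$, where $f^\circ(r)=\sum_{z\subset r}(-1)^{|r|-|z|}f(z)$. If $f$ grows at most exponentially in $|z|$, it follows that
\[\nu(f)=[k,f]:=\int_{\cZ_T}f^\circ(r)k(r)\,dr.\]
Suppose that $|f(z)|\le2^{|z|}$ and that $f$ depends only on $z|_t$. Then $|f^\circ(r)|\le3^{|r|}$ and $f^\circ$ vanishes outside $\cZ_t$. Hence, for any function $k$,
\begin{equation}\label{eq:dual}
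|[k,f]|\le|k|_t.
\end{equation}

The effect of one presynaptic vertex with sign $u$ and spike train $z$ is described, for $r\neq\emptyset$, by
\begin{equation}\label{eq:f}
f_{r,x}(u,z):=Nq_N\big(g_r(x+\theta uY(z))-g_r(x)\big)=\theta Nq_N\,u\,\nabla g_r(x)\cdot Y(z)+e_{r,x}(u,z).
\end{equation}
The gradient and the scalar product refer to the coordinates $s\in r$, and the second equality defines $e_{r,x}$. For a function $f(u,z)$, let $\bar f(z):=p_Nf(1,z)+(1-p_N)f(-1,z)$. Averaging over the sign turns the factor $\theta Nq_Nu$ into $a_N$, so Taylor's formula gives
\begin{equation}\label{eq:fbound}
|e_{r,x}(u,z)|\le C^{|r|}\sigma_N^2|z|^2,\qquad|\bar f_{r,x}(z)|\le C^{|r|}2^{|z|}.
\end{equation}
These functions depend on $z$ only through $z|_{\max r}$.

\begin{lemma}\label{l:fixed}
Equations \eqref{eq:limit} and \eqref{eq:tree} have unique solutions in law. Their correlation functions $\kappa(r):=\E[g_r(I)]$ and $\hat\kappa^N(r):=\E[g_r(\hat I^N)]$ satisfy $|\hat\kappa^N-\kappa|_T\to0$. Moreover, $\|m^N-m\|\to0$.
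\end{lemma}

\begin{proof}
Consider the laws $\nu$ on $\cZ_T$ with $\nu(2^{|z|})<\infty$. Let $\delta_t(\nu,\nu')$ be the supremum of $|\nu(f)-\nu'(f)|$ over the functions $f$ allowed in \eqref{eq:dual}. Then $\delta_T$ is a complete metric. Let $\Phi\nu$ and $\Phi_N\nu$ be the Cox laws obtained by using spike trains of law $\nu$ on the right-hand sides of \eqref{eq:limit} and \eqref{eq:tree}.

When $\nu$ is changed to $\nu'$, the correlation function at $r$ changes by at most $C^{|r|}\delta_{\max r}(\nu,\nu')$. For $\Phi_N$, replace the $N$ spike trains one at a time. Each step contributes $\frac1N\E[(\nu-\nu')(\bar f_{r,X})]$, where $X$ is the sum of the other terms, and \eqref{eq:fbound} applies. For $\Phi$, the means and covariances at times in $r$ change by at most $C\delta_{\max r}(\nu,\nu')$. The claim follows by Gaussian interpolation, since the first and the weak second derivatives of $g_r$ are bounded by $C^{|r|}$.

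By \eqref{eq:volt} and \eqref{eq:dual}, we get $\delta_t(\Phi\nu,\Phi\nu')\le C\int_0^t\delta_s(\nu,\nu')ds$, and the same for $\Phi_N$. So an iterate of each map is a contraction, and the fixed points exist and are unique. Since $\bar Z$ has bounded intensity, $\E[(\Gamma_t-\Gamma_s)^2]\le C|t-s|$, and $\Gamma$ has a continuous version.

Now let $\nu$ be the law of $\bar Z$, and let $\kappa'_N$ be the correlation function of $\Phi_N\nu$. The corresponding input is a sum of independent terms, with mean $a_N\nu(Y_t)$ and covariance
\[\sigma_N^2\,\nu(Y_sY_t)-N^{-1}a_N^2\,\nu(Y_s)\nu(Y_t).\]
The fourth moments of its terms add up to $O(\theta^2\sigma_N^2)$. By Lyapunov's theorem and dominated convergence, $|\kappa'_N-\kappa|_T\to0$. The estimate above gives
\[|\hat\kappa^N-\kappa|_t\le|\kappa'_N-\kappa|_T+C\int_0^t|\hat\kappa^N-\kappa|_s\,ds,\]
and Gronwall's inequality applies. Finally, $m^N_t=a_N[\hat\kappa^N,Y_t]$ and $m_t=a[\kappa,Y_t]$.
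\end{proof}

\subsection{Reformulation of Hawkes processes}\label{ss:reform}
Let $\cF_t$ be generated by $U$ and by all spike trains up to time $t$. The edges are not observed. Each column $V^i:=(V_{ji})_{j\le N}$ has the law $\pi:=\mathrm{Bernoulli}(q_N)^{\otimes N}$. We work in the Hilbert space $\cH:=L^2(\pi)$ with scalar product $\langle\cdot,\cdot\rangle$.

For $v$ in the support of $\pi$, the input that a vertex with column $v$ would receive is
\[I^N_t(v):=\theta\sum_jU_jv_jY_t(Z^j)=M_t+G_t(v),\qquad M_t:=\theta q_N\sum_jU_jY_t(Z^j).\]
It is $(\cF_t)$-predictable, and $I^{N,i}=I^N(V^i)$. The centred part $G(v)$ is the left-continuous version of $\varphi*dJ(v)$, where
\[J_t(v):=\theta\sum_jU_j(v_j-q_N)Z^j_t.\]
Since $\sum_j(Z^j_t-Z^j_s)^2\le N(S_t-S_s)$ for $s\le t$, we have
\begin{equation}\label{eq:Jmom}
\pi\big((J_t-J_s)^2\big)\le\sigma_N^2(S_t-S_s),\qquad\pi\big((J_t-J_s)^4\big)\le(3+q_N^{-1})\sigma_N^4(S_t-S_s)^2.
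\end{equation}
Define
\[L_t(z,x):=g_z(x)\,e^{-\int_0^th(x_s)ds},\qquad\ell^i_t:=\pi\big(L_t(Z^i|_t,I^N)\big),\qquad R^i_t(v):=\frac{L_t(Z^i|_t,I^N(v))}{\ell^i_t}.\]

\begin{lemma}\label{l:bayes}
Given $\cF_t$, the columns $V^1,\dots,V^N$ are independent, and $V^i$ has density $R^i_t$ with respect to $\pi$. Moreover, $Q^i:=\|h\|^{Z^i_T}/\ell^i_T$ satisfies, for all $t\le T$, all $v$ and all $\alpha\ge1$,
\[R^i_t(v)\le Q^i,\qquad\|R^i_t\|_\cH^2\le Q^i,\qquad\E\big[\alpha^{Z^i_T}Q^i\big]\le e^{\alpha\|h\|T}.\]
\end{lemma}

\begin{proof}
We use the likelihood formula for point processes with bounded intensities \cite[Chapter~7]{DVJ}. Given $(U,V)$, the spike trains on $[0,t]$ have the density $\prod_iL_t(z^i,I^N(V^i))$ with respect to $dz^1\cdots dz^N$, where $I^N$ is computed from $U$ and $(z^1,\dots,z^N)$. The $i$-th factor involves $V$ only through $V^i$. Thus, given $U$ alone, the density is $\prod_i\ell^i_t$. In particular $\ell^i_t>0$ almost surely, and Bayes' formula gives the first claim.

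The ratio $L_t(Z^i|_t,I^N(v))/\|h\|^{Z^i_t}$ starts at one and is non-increasing in $t$. Hence $R^i_t\le\|h\|^{Z^i_t}/\ell^i_t\le Q^i$. The second bound follows since $\pi(R^i_t)=1$.

For fixed $U$ and $z^i$, the product $\prod_{j\ne i}\ell^j_T$ is a probability density in $(z^j)_{j\ne i}$. It belongs to the network in which vertex $i$ is forced to fire at the times in $z^i$. Therefore
\[\E\big[\alpha^{Z^i_T}Q^i\,\big|\,U\big]\le\int(\alpha\|h\|)^{|z^i|}\prod_{j\neq i}\ell^j_T\;dz^1\cdots dz^N=e^{\alpha\|h\|T}.\qedhere\]
\end{proof}

\noindent
In particular, the $(\cF_t)$-intensity of $Z^i$ is $\Lambda^i_t:=\langle h(I^N_t),R^i_{t-}\rangle\le\|h\|$. We write $\widetilde Z^i:=Z^i-\int_0^\cdot\Lambda^i_sds$.

\subsection{Results on the synaptic weights}\label{ss:weights}
We compare the vertices of the network with an extra vertex which receives input but sends none. For a function $f(u,z)$, let $P_tf(v)$ be the expectation of $\bar f$ under the Poisson law on $[0,t]$ with intensity $h(I^N(v))$, the path $I^N(v)$ being held fixed. Define the $\cH$-valued random variables
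\[A_tf:=\frac1N\sum_if(U_i,Z^i|_t)R^i_t-P_tf,\qquad\Xi_t:=\frac1{\sqrt N}\sum_iU_i(R^i_t-1).\]

\begin{proposition}\label{p:key}
Let $\alpha\ge1$, and let $f$ be measurable with $|f(u,z)|\le\alpha^{|z|}$. Then, for $t\le T$,
\[\E\|A_tf\|_\cH^2\le\frac{C_\alpha}N,\qquad\E\|\Xi_t\|_\cH^2\le C_1,\]
where $C_\alpha$ depends only on $\alpha$, $\|h\|$ and $T$.
\end{proposition}

\begin{proof}
Put $D_sf(u,z):=f(u,z\cup\{s\})-f(u,z)$. In the filtration $\cF_t\vee\sigma(V)$, the process $f(U_i,Z^i|_t)1_{\{V^i=v\}}$ has the drift $h(I^N_t(v))D_tf(U_i,Z^i|_t)1_{\{V^i=v\}}$. Project onto $(\cF_t)$ and divide by $\pi(v)$. By Lemma~\ref{l:bayes},
\[\mathcal M^i_t:=f(U_i,Z^i|_t)R^i_t-f(U_i,\emptyset)-\int_0^th(I^N_s)\,D_sf(U_i,Z^i|_s)\,R^i_s\,ds\]
is an $\cH$-valued $(\cF_t)$-martingale. It is square integrable because $R^i_t(v)\le1/\pi(v)$.

The formula for $R^i$ shows that $\mathcal M^i$ has finite variation and jumps only when $Z^i$ does. So the $\mathcal M^i$ are orthogonal. Each jump has squared norm at most $4\alpha^{2Z^i_T}Q^i$, and Lemma~\ref{l:bayes} gives
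\begin{equation}\label{eq:orth}
\E\Big\|\sum_i\mathcal M^i_t\Big\|_\cH^2=\sum_i\E\sum_{s\le t}\|\Delta\mathcal M^i_s\|_\cH^2\le4\sum_i\E\big[Z^i_T\,\alpha^{2Z^i_T}Q^i\big]\le4Ne^{2\alpha^2\|h\|T}.
\end{equation}
For $f(u,z)=u$ this is the bound on $\Xi$.

For general $f$, we have $P_tf=P_0f+\int_0^th(I^N_s)P_sD_sf\,ds$, and hence
\[A_tf=A_0f+\frac1N\sum_i\mathcal M^i_t+\int_0^th(I^N_s)\,A_sD_sf\,ds.\]
Here $\E\|A_0f\|_\cH^2\le1/N$ and $|D_sf|\le(\alpha+1)\alpha^{|z|}$. Let $w(t)$ be the supremum of $(\E\|A_sf\|_\cH^2)^{1/2}$ over $s\le t$ and all $f$ with $|f|\le\alpha^{|z|}$. It is finite, and by \eqref{eq:orth},
\[w(t)\le N^{-1/2}\big(1+2e^{\alpha^2\|h\|T}\big)+(\alpha+1)\|h\|\int_0^tw(s)\,ds.\]
Gronwall's inequality completes the proof.
\end{proof}

Let $\mu^N:=\frac1N\sum_i\delta_{(U_i,Z^i)}$ and $\kappa^N(r):=\pi(g_r(I^N))$, so that $\pi(P_Tf)=[\kappa^N,\bar f]$. Define a random signed measure $\eta^N$ by
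\[\eta^N(f):=\sqrt N\big(\mu^N(f)-[\kappa^N,\bar f]\big)=\sqrt N\,\pi(A_Tf).\]
Proposition~\ref{p:key} gives
\begin{equation}\label{eq:eta}
\E[\eta^N(f)^2]\le C_\alpha\qquad\text{if }|f(u,z)|\le\alpha^{|z|}.
\end{equation}
The common noise comes from $\xi^N_t:=\eta^N(uz_t)$. With $W^N:=N^{-1/2}\sum_i(U_i-\E U_i)$ and $X^N:=N^{-1/2}\sum_iU_i\widetilde Z^i$, the formula for $\Lambda^i$ yields
\begin{equation}\label{eq:xiN}
\xi^N_t=X^N_t+\int_0^t\Big(W^N\kappa^N(\{s\})+\langle h(I^N_s),\Xi_s\rangle\Big)ds.
\end{equation}
The integrand is bounded in $L^2(\PP)$ by Proposition~\ref{p:key}. The martingale $X^N$ has jumps of size $N^{-1/2}$, and its predictable quadratic variation is $\|h\|$-Lipschitz. Square integrable martingales starting at $0$ are tight if their predictable quadratic variations are $C$-tight \cite[Theorem~VI.4.13]{JS}. Together with Doob's inequality, this shows that
\begin{equation}\label{eq:tight}
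(\xi^N)\text{ is $C$-tight}\qquad\text{and}\qquad\E\|\xi^N\|^2\le C.
\end{equation}

Next we show that the average input can be replaced by $M$.

\begin{lemma}\label{l:average}
We have $\E\|\overline I^N-M\|\le C\sigma_N/\sqrt N=C\eps_N/\sqrt{Nq_N}$.
\end{lemma}

\begin{proof}
By \eqref{eq:conv}, it suffices to bound the supremum of
\[\frac1N\sum_iJ_t(V^i)=\langle J_t,A_T1\rangle+\Omega_t,\qquad\Omega_t:=\frac1N\sum_i\big(J_t(V^i)-\E[J_t(V^i)\,|\,\cF_T]\big),\]
where we used $\pi(J_t)=0$. By \eqref{eq:Jmom}, the first term is at most $\sigma_N\sqrt{S_T}\,\|A_T1\|_\cH$ for all $t$. This has expectation at most $C\sigma_N/\sqrt N$.

Given $\cF_T$, the summands of $\Omega$ are independent and centred. Let $\overline Q:=\frac1N\sum_iQ^i\ge1$. From $R^i_T\le Q^i$, \eqref{eq:Jmom} and $q_N^{-1}\le N$ we obtain
\[\E\big[(\Omega_t-\Omega_s)^4\,\big|\,\cF_T\big]\le C\Big(\frac{\overline Q^2}{N^2}+\frac{\overline Q}{N^3q_N}\Big)\sigma_N^4(S_t-S_s)^2\le C\Big(\frac{\overline Q\sigma_N^2(S_t-S_s)}N\Big)^2.\]
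We use the following maximal inequality \cite[Theorem~10.2]{Billingsley}. If $\omega_0=0$, $u_l\geq0$ and $\E[(\omega_l-\omega_k)^4]\le(u_{k+1}+\dots+u_l)^2$ for $k<l\le n$, then $\PP(\max_l|\omega_l|\ge\lambda)\le c\,(\sum_lu_l)^2\lambda^{-4}$ with a universal constant $c$. Since $\Omega$ is constant between the $\cF_T$-measurable spike times, we get $\E[\|\Omega\|\,|\,\cF_T]\le C\sigma_N(\overline QS_T/N)^{1/2}$. Now take expectations and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{T1}}\label{ss:T1}
Put
\[k^N:=\frac{\kappa^N-\hat\kappa^N}{\eps_N},\qquad K^N:=\frac{M-m^N}{\eps_N},\qquad\zeta^N_t:=\eta^N(uY_t)=\int_0^{t-}\varphi(t-s)\,d\xi^N_s.\]
Let $\hat\mu^N$ be the joint law of a sign and an independent copy of $\hat Z^N$. Then
\begin{equation}\label{eq:split}
(\mu^N-\hat\mu^N)(f)=N^{-1/2}\eta^N(f)+\eps_N[k^N,\bar f].
\end{equation}
Since $M_t-m^N_t=\theta Nq_N(\mu^N-\hat\mu^N)(uY_t)$ and $\theta Nq_N=\eps_N\sqrt N$, we have
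\begin{equation}\label{eq:KN}
K^N_t=\zeta^N_t+a_N[k^N,Y_t].
\end{equation}

To obtain an equation for $k^N$, we interpolate between $\hat I^N$ and $I^N$ in the manner of Lindeberg. Hold $(U,Z)$ fixed, and write $\E'$ for the expectation over the following independent auxiliary variables. The vector $v$ has law $\pi$. For $\lambda\in[0,1]$ and each $j$, the pair $(u_j,z^j)$ has law $\lambda\delta_{(U_j,Z^j)}+(1-\lambda)\hat\mu^N$. Set
\[\mathcal I^\lambda:=\theta\sum_jv_ju_jY(z^j),\]
and let the random probability measure $\rho^N$ be the law of $\mathcal I^\lambda$ under $\E'$, averaged over $\lambda\in[0,1]$.

\begin{lemma}\label{l:lin}
For $r\ne\emptyset$,
\begin{equation}\label{eq:lin}
k^N(r)=\int\Big(\nabla g_r(x)\cdot\zeta^N+[k^N,\bar f_{r,x}]\Big)\rho^N(dx)+\mathcal E^N(r),
\end{equation}
where $\E|\mathcal E^N|_T\le C(\theta+\eps_N)$, with $\mathcal E^N(\emptyset):=0$. Moreover, $\E|k^N|_T\le C$ and $\E\|K^N\|\le C$.
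\end{lemma}

\begin{proof}
The polynomial $\lambda\mapsto\E'[g_r(\mathcal I^\lambda)]$ equals $\hat\kappa^N(r)$ at $0$ and $\kappa^N(r)$ at $1$. If $\mathcal I^{\lambda,j}$ denotes $\mathcal I^\lambda$ without its $j$-th term, the derivative of this polynomial is
\[\frac1N\sum_j\E'\big[(\delta_{(U_j,Z^j)}-\hat\mu^N)(f_{r,\mathcal I^{\lambda,j}})\big].\]
The map $x\mapsto(\delta_{(U_j,Z^j)}-\hat\mu^N)(f_{r,x})$ is Lipschitz with constant $C^{|r|}\theta Nq_N(1+Z^j_T)$, and $\E'\|\mathcal I^\lambda-\mathcal I^{\lambda,j}\|\le C\theta q_N(1+Z^j_T)$. So we can replace $\mathcal I^{\lambda,j}$ by $\mathcal I^\lambda$, and obtain
\[\Big|\kappa^N(r)-\hat\kappa^N(r)-\int(\mu^N-\hat\mu^N)(f_{r,x})\,\rho^N(dx)\Big|\le C^{|r|}\eps_N^2S_T.\]
Insert \eqref{eq:split} and \eqref{eq:f}, and note that $\eps_N\sqrt N=\sigma_N^2/\theta$. This gives \eqref{eq:lin} with
\begin{equation}\label{eq:err}
|\mathcal E^N(r)|\le C^{|r|}\eps_NS_T+\theta\,\sigma_N^{-2}\sup_x|\eta^N(e_{r,x})|.
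\end{equation}

To bound the supremum, we write $e_{r,x}$ as a mixture of functions which do not depend on $x$. With $\chi(w,y):=1_{\{0<y\le w\}}-1_{\{w\le y<0\}}$, we have
\[h(x_s+\theta w)=h(x_s)+\theta\int_\R h'(x_s+\theta y)\chi(w,y)\,dy.\]
Multiply these identities over $s\in r$, and subtract the constant and the linear term. The result is
\[e_{r,x}(u,z)=\sigma_N^2\sum_{\emptyset\ne r'\subset r}\int_{\R^{r'}}c_{r'}(x,y)\,\chi_{r',y}(u,z)\,dy,\qquad\chi_{r',y}(u,z):=\prod_{s\in r'}\chi(uY_s(z),y_s),\]
where
\[c_{r'}(x,y)=g_{r\setminus r'}(x)\cdot\begin{cases}\theta^{-1}\big(h'(x_s+\theta y_s)-h'(x_s)\big),&r'=\{s\},\\ \theta^{|r'|-2}\prod_{s\in r'}h'(x_s+\theta y_s),&|r'|\ge2.\end{cases}\]
Let $h_*\ge1$ bound $h$, $|h'|$ and the Lipschitz constant of $h'$. Then $|c_{r'}(x,y)|\le h_*^{|r|}e^{|y|_\infty}$.

Put $\omega:=12h_*T$ and $\alpha:=e^{(\omega+1)\|\varphi\|}$. The function $\chi_{r',y}$ is bounded by one and vanishes unless $|y|_\infty\le\|\varphi\||z|$. Hence $|\chi_{r',y}|\le e^{-(\omega+1)|y|_\infty}\alpha^{|z|}$. We apply \eqref{eq:eta} to each $\chi_{r',y}$, and use $\int_{\R^l}e^{-\omega|y|_\infty}dy=l!\,(2/\omega)^l$. For $|r|=n$ this gives
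\[\sigma_N^{-2}\Big\|\sup_x|\eta^N(e_{r,x})|\Big\|_2\le Ch_*^n\sum_{l=1}^n\binom nl\,l!\Big(\frac2\omega\Big)^l\le Ce^{\omega/2}\,n!\Big(\frac{2h_*}\omega\Big)^n\le\frac{C\,n!}{(6T)^n}.\]
The integral of the right-hand side against $3^{|r|}dr$ is at most $C\sum_n2^{-n}$. With \eqref{eq:err}, the bound on $\mathcal E^N$ follows.

Finally, $k^N(\emptyset)=0$. By \eqref{eq:lin}, \eqref{eq:fbound}, \eqref{eq:dual} and \eqref{eq:volt},
\[|k^N|_t\le C\|\zeta^N\|+|\mathcal E^N|_T+C\int_0^t|k^N|_s\,ds.\]
Apply Gronwall's inequality pathwise, and use $\|\zeta^N\|\le C\|\xi^N\|$, \eqref{eq:tight} and \eqref{eq:KN}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
{\bf Proof of 1.:}
The first two claims follow from Lemmas~\ref{l:fixed}, \ref{l:average} and~\ref{l:lin}, which also give $\|M-m\|\to0$ in probability. For the third, by \eqref{eq:conv} it remains to show that $\max_i\|J(V^i)\|\to0$ in probability.

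Choose $C_0$ such that $E:=\{\frac1N\sum_je^{2Z^j_T}\le C_0\}\in\cF_T$ has probability tending to one. On $E$, for $0<\lambda\le1/\theta$,
\[\pi(e^{\pm\lambda J_t})\le\exp\Big(q_N\sum_j\big(e^{\lambda\theta Z^j_t}-1-\lambda\theta Z^j_t\big)\Big)\le e^{C_0\lambda^2\sigma_N^2}.\]
Fix $\delta>0$ and take $\lambda=3\delta^{-1}\log N$, which is allowed for large $N$. Then $\pi(|J_t|>\delta)\le N^{-3+o(1)}$ on $E$, uniformly in $t$. On $E$ there are at most $C_0N$ spike times. By Lemma~\ref{l:bayes},
\[\PP\big(\max_i\|J(V^i)\|>\delta,\;E\big)\le\sum_i\E\big[Q^i\,\pi(\|J\|>\delta)1_E\big]\le N^{-1+o(1)}.\]

\medskip\noindent
{\bf Proof of 2.:}
Since $\eps_N\to0$, Lemmas~\ref{l:fixed} and~\ref{l:lin} give $|\kappa^N-\kappa|_T\to0$ in probability. Together with \eqref{eq:eta}, this yields
\begin{equation}\label{eq:LLN}
\mu^N(f)\to\E[f(\bar Z)]\quad\text{in probability}
\end{equation}
for bounded measurable $f=f(z)$. By truncation, \eqref{eq:LLN} holds for all $f$ of at most exponential growth.

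Let $V^0$ have law $\pi$ and be independent of everything else. Then
\[\frac{J_t(V^0)}{\sigma_N}=\frac1{\sqrt{Nq_N}}\sum_jU_j(V^0_j-q_N)\Big(\widetilde Z^j_t+\int_0^t\Lambda^j_s\,ds\Big).\]
The drift has a density with second moment at most $\|h\|^2$. The martingale part has vanishing jumps. Its predictable quadratic variation is Lipschitz with constant $\|h\|(Nq_N)^{-1}\sum_j(V^0_j-q_N)^2$, which is bounded in $L^1$. So $J(V^0)/\sigma_N$ is $C$-tight, as in \eqref{eq:tight}.

Given $\cF_T$, this process is a sum of independent centred terms. Its covariance is $(1-q_N)\mu^N(z_sz_t)$, and the fourth moments of the terms add up to at most $\mu^N(|z|^4)/(Nq_N)$. By \eqref{eq:LLN} and Lyapunov's theorem, its conditional finite-dimensional distributions converge in probability to centred Gaussian ones with covariance $(1-q)\E[\bar Z_s\bar Z_t]$. Now use tightness, \eqref{eq:conv}, $M\to m$ and $\sigma\sqrt{1-q}=\sigma$. We obtain that, weakly in probability,
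\begin{equation}\label{eq:probe}
\text{the law of }(G/\sigma_N,\,I^N)\text{ under }\pi\text{ converges to the law of }(\sqrt{1-q}\,\Gamma,\,I).
\end{equation}

We return to the vertices of the network. Let $f(z)$ be bounded and measurable, and let $\psi$ be a bounded continuous function of a path. By Lemma~\ref{l:bayes}, the average
\begin{equation}\label{eq:emp}
\frac1N\sum_if(Z^i)\,\psi\big(G(V^i)/\sigma_N\big)
\end{equation}
has conditional variance $O(1/N)$ given $\cF_T$. Its conditional mean is $\langle\psi(G/\sigma_N),P_Tf+A_Tf\rangle$. The contribution of $A_Tf$ vanishes by Proposition~\ref{p:key}, and $P_Tf(v)$ is a fixed bounded Lipschitz function of the path $I^N(v)$. By \eqref{eq:probe}, the average \eqref{eq:emp} converges in probability to $\E[f(\bar Z)\psi(\sqrt{1-q}\,\Gamma)]$.

Let $H^N$ be uniformly bounded random variables which are invariant under relabelling of the vertices. By exchangeability, in
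\[\E\Big[H^N\prod_{i\le n}f_i(Z^i)\,\psi_i\big(G(V^i)/\sigma_N\big)\Big]\]
each factor of the product can be replaced by the corresponding average \eqref{eq:emp}, at a total cost $O(1/N)$. Hence the pairs $(G(V^i)/\sigma_N,Z^i)$, $i\le n$, converge to independent copies of $(\sqrt{1-q}\,\Gamma,\bar Z)$, and they are asymptotically independent of $K^N$. Since $I^{N,i}=M+G(V^i)$, part 2 follows.

\medskip\noindent
{\bf Proof of 3.:}
In the first two steps we prove $\xi^N\Rightarrow\xi$. By \eqref{eq:tight}, only the finite-dimensional distributions have to be identified.

\medskip\noindent
{\bf Step 3.1: Deterministic integrands, and the case $\sigma=0$.}
Let $F_t(s,z)$ be deterministic and measurable, with $|F_t(s,z)|\le C^{1+|z|}$. Set
\[\xi^{N,F}_t:=W^N\E[\bar Z_t]+\frac1{\sqrt N}\sum_iU_i\int_0^tF_t(s,Z^i|_{s-})\,d\widetilde Z^i_s.\]
We claim that the finite-dimensional distributions of $\xi^{N,F}$ converge to centred Gaussian ones with covariance
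\begin{equation}\label{eq:covF}
4p(1-p)\E[\bar Z_t]\E[\bar Z_{t'}]+\E\int_0^{t\wedge t'}(F_tF_{t'})(s,\bar Z|_{s-})\,d\bar Z_s.
\end{equation}
Fix finitely many $t$, and regard the stochastic integrals as martingales in their upper limit. Their largest jump is at most $N^{-1/2}\max_iC^{1+Z^i_T}$, which tends to $0$ in $L^1$. Their quadratic covariations have the form $\mu^N(f)$, so by \eqref{eq:LLN} they converge in probability to continuous deterministic functions. These are the hypotheses of the martingale central limit theorem \cite[Theorem~7.1.4]{EK}, which gives a Gaussian limit with these covariances. The same holds after conditioning on events in $\cF_0$ whose probabilities stay bounded away from zero. So the martingales are asymptotically independent of $W^N$, which converges to $N(0,4p(1-p))$. This proves the claim.

If $\sigma=0$, we use $\pi(\Xi_s)=0$ to get
\[|\langle h(I^N_s),\Xi_s\rangle|=|\langle h(I^N_s)-h(M_s),\Xi_s\rangle|\le C\sigma_N\sqrt{S_T}\,\|\Xi_s\|_\cH.\]
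This tends to $0$ in $L^1$, uniformly in $s$. By \eqref{eq:xiN}, $\xi^N_t-\xi^{N,1}_t\to0$ in probability. As $\bar Z$ is Poisson, \eqref{eq:covF} with $F=1$ equals \eqref{eq:xi}.

\medskip\noindent
{\bf Step 3.2: The case $\sigma>0$.}
Now $h>0$. For $z\subset(0,t)$, define
\[\Psi_t(z,x):=\frac{L_t(z\cup\{t\},x)}{\E[L_t(z\cup\{t\},I)]}-\frac{L_t(z,x)}{\E[L_t(z,I)]},\]
and define $\Psi^N_t(z,x)$ in the same way with the denominators $\pi(L_t(\cdot,I^N))$. At a jump of $Z^i$, the density $R^i$ is multiplied by $h(I^N_t)/\Lambda^i_t$. Between jumps it has the derivative $R^i_t(\Lambda^i_t-h(I^N_t))$. Therefore
\begin{equation}\label{eq:filter}
R^i_t(v)=1+\int_0^t\Psi^N_s\big(Z^i|_{s-},I^N(v)\big)\,d\widetilde Z^i_s.
\end{equation}

Choose $c$ with $\PP(\|I\|<c)>\frac12$, and let $E_t:=\{\pi(\sup_{s\le t}|I^N_s|\le c)\ge\frac12\}$. The process $1_{E_t}$ is predictable and non-increasing, and $\PP(E_T)\to1$ by \eqref{eq:probe}. In this step, constants may depend on $c$. Since $h$ is bounded away from zero on $[-c,c]$,
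\begin{equation}\label{eq:Psi}
\begin{aligned}
1_{E_t}|\Psi^N_t(z,x)|+|\Psi_t(z,x)|&\le C^{1+|z|},\\
|\Psi_t(z,x)-\Psi_t(z,x')|&\le C^{1+|z|}(\|x-x'\|\wedge1).
\end{aligned}
\end{equation}
The functions $L_t(z,\cdot)$ with $t\le T$ and $|z|\le n$ are uniformly bounded and uniformly Lipschitz, and $I$ is continuous. So \eqref{eq:probe} also gives, for each $n$,
\begin{equation}\label{eq:Psiconv}
\sup_{t\le T,\;|z|\le n,\;x}|\Psi^N_t(z,x)-\Psi_t(z,x)|\to0\quad\text{in probability}.
\end{equation}

We now approximate $\Xi$ by a process of finite rank. For $\delta>0$, let $\varrho$ be a step function with finitely many steps and $|\varrho(y)-y|\le\delta$ for $|y|\le1/\delta$. Choose it so that no discontinuity is an atom of one of the variables $I_{j\delta}$. Put $x^\delta_0:=x_0$ and $x^\delta_s:=\varrho(x_{j\delta})$ for $s\in(j\delta,(j+1)\delta]$. This discretisation does not anticipate, and there is a finite expansion
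\[\Psi_t(z,x^\delta)=\sum_lc_l(t,z)1_{B_l}(x),\]
where $|c_l(t,z)|\le C^{1+|z|}$ and the $B_l$ are cylinder sets with $\PP(I\in\partial B_l)=0$. Define
\[\Xi^\delta_t(v):=\frac1{\sqrt N}\sum_iU_i\int_0^t\Psi_s\big(Z^i|_{s-},I^N(v)^\delta\big)\,d\widetilde Z^i_s=\sum_l1_{B_l}(I^N(v))\,X^{N,l}_t,\]
where the real martingales $X^{N,l}:=N^{-1/2}\sum_iU_i\int_0^\cdot c_l(s,Z^i|_{s-})d\widetilde Z^i_s$ are bounded in $L^2$. The second equality holds pathwise, since these are Stieltjes integrals.

By \eqref{eq:filter}, $\Xi-\Xi^\delta$ is a sum of orthogonal stochastic integrals. On $E_T$ it does not change if the integrands are multiplied by $1_{E_s}$. The It\^o isometry, \eqref{eq:Psi}, \eqref{eq:Psiconv} and \eqref{eq:probe} give
\begin{equation}\label{eq:approx}
\limsup_{N\to\infty}\;\sup_{t\le T}\E\big[\|\Xi_t-\Xi^\delta_t\|_\cH^2\,1_{E_T}\big]\le C\,\E\big[\|I-I^\delta\|^2\wedge1\big]^{1/2}.
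\end{equation}
The right-hand side tends to $0$ with $\delta$.

In $\langle h(I^N_s),\Xi^\delta_s\rangle=\sum_l\pi\big(h(I^N_s)1_{B_l}(I^N)\big)X^{N,l}_s$, the coefficients are bounded and converge in probability to the constants $\E[h(I_s)1_{B_l}(I)]$. Hence, by \eqref{eq:xiN} and Fubini's theorem,
\begin{equation}\label{eq:xiapprox}
\xi^N_t=\xi^{N,F^\delta}_t+\int_0^t\langle h(I^N_s),\Xi_s-\Xi^\delta_s\rangle\,ds+o_{\PP}(1),
\end{equation}
where
\[F^\delta_t(s,z):=1+\int_s^t\E\big[h(I_u)\Psi_s(z,I^\delta)\big]du.\]
As $\delta\to0$, $F^\delta$ converges to the function $F$ defined with $I$ in place of $I^\delta$. By \eqref{eq:Psi}, the covariances \eqref{eq:covF} converge as well. Step 3.1, \eqref{eq:approx} and \eqref{eq:xiapprox} show that the finite-dimensional distributions of $\xi^N$ converge to centred Gaussian ones with covariance \eqref{eq:covF} for this $F$.

It remains to compute this covariance. Let $\bar\Lambda$ be the intensity of $\bar Z$ in its own filtration. As in \eqref{eq:filter}, the law of $I$ given $\bar Z|_u$ has the density
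\[x\mapsto1+\int_0^u\Psi_s(\bar Z|_{s-},x)\,(d\bar Z_s-\bar\Lambda_sds)\]
with respect to the law of $I$. For almost every $u$, integrating $h(x_u)$ against this conditional law gives $\bar\Lambda_u$. By Fubini's theorem,
\[\bar Z_t-\E[\bar Z_t]=\int_0^tF_t(s,\bar Z|_{s-})\,(d\bar Z_s-\bar\Lambda_sds).\]
So the second term of \eqref{eq:covF} is $\Cov(\bar Z_t,\bar Z_{t'})$, and $\xi^N\Rightarrow\xi$.

\medskip\noindent
{\bf Step 3.3: The linear equation.}
Under $\E'$, the process $\mathcal I^\lambda$ is a sum of independent terms. It has mean $\lambda M+(1-\lambda)m^N$ and covariance
\[\sigma_N^2\big(\lambda\mu^N+(1-\lambda)\hat\mu^N\big)(Y_sY_t)+O(\eps_N^2S_T).\]
The fourth moments of its terms add up to at most $C\theta^2(1+\mu^N(|z|^4))$. By \eqref{eq:LLN}, Lemma~\ref{l:fixed} and Lyapunov's theorem, the finite-dimensional marginals of $\rho^N$ converge in probability to those of $I$. Put
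\[f_r(z):=a\,\E[\nabla g_r(I)]\cdot Y(z)+\frac{\sigma^2}2\,Y(z)\cdot\E[\nabla^2g_r(I)]\,Y(z),\]
without the last term if $\sigma=0$. For each $r$, we claim that, in probability,
\begin{equation}\label{eq:coeff}
\int\nabla g_r\,d\rho^N-\E[\nabla g_r(I)]\to0,\qquad\sup_z2^{-|z|}\Big|\int\bar f_{r,x}(z)\,\rho^N(dx)-f_r(z)\Big|\to0.
\end{equation}
The first limit holds since $\nabla g_r$ is bounded and continuous. For $\sigma=0$, the second follows from the first and \eqref{eq:fbound}. For $\sigma>0$, we use
\[e_{r,x}(u,z)=\sigma_N^2\int_0^1(1-w)\,Y(z)\cdot\nabla^2g_r\big(x+w\theta uY(z)\big)\,Y(z)\,dw.\]
As $\nabla^2g_r$ is bounded and continuous and $\theta\to0$, the convergence is uniform on $|z|\le n$ for each $n$. The remaining $z$ contribute at most $C^{|r|}\sup_{l>n}l^22^{-l}$. This proves \eqref{eq:coeff}.

Define $(\mathcal Ak)(r):=[k,f_r]$ and $(\mathcal B\zeta)(r):=\E[\nabla g_r(I)]\cdot\zeta$, both equal to $0$ at $r=\emptyset$. The expressions in \eqref{eq:coeff} are bounded by $C^{|r|}$, and $\|\zeta^N\|$ and $|k^N|_T$ are tight. So Lemma~\ref{l:lin} and dominated convergence in $r$ give
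\[|k^N-\mathcal Ak^N-\mathcal B\zeta^N|_T\to0\quad\text{in probability}.\]
We have $|\mathcal B\zeta|_T\le C\|\zeta\|$, and $|\mathcal Ak|_t\le C\int_0^t|k|_sds$ by \eqref{eq:volt} and \eqref{eq:dual}. Hence $1-\mathcal A$ has a bounded inverse for the norm $|\cdot|_T$. From $\xi^N\Rightarrow\xi$, \eqref{eq:conv} and \eqref{eq:KN} we conclude that
\[K^N\Rightarrow K:=\zeta+a[k,Y_\cdot],\qquad\text{where }\zeta:=\varphi*d\xi,\quad k:=(1-\mathcal A)^{-1}\mathcal B\zeta.\]

Let $k_1(s):=k(\{s\})$ and $k_2(s,t):=k(\{s,t\})$. Then $[k,Y_t]=\int_0^t\varphi(t-s)k_1(s)ds$ and $[k,Y_sY_t]=\Sigma_{s,t}$. Thus the equation $k=\mathcal Ak+\mathcal B\zeta$, restricted to $|r|\in\{1,2\}$, is the system \eqref{eq:K}. The bound on $\mathcal A$ and Gronwall's inequality show that this system has only one solution.

Finally, $(\overline I^N-m^N)/\eps_N-K^N\to0$ by Lemma~\ref{l:average}, and
\[\frac{I^{N,i}-m^N}{\sigma_N}=\sqrt{q_N}\,K^N+\frac{G(V^i)}{\sigma_N}.\]
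The joint convergence follows from the asymptotic independence shown in the proof of part 2.
\end{proof}

\subsection{Proof of the corollaries and of Proposition~\ref{p:sharp}}\label{ss:cor}
\begin{proof}[Proof of Corollary~\ref{cor1}]
We have $m^N_t=a_N\int_0^t\varphi(t-s)\E[h(\hat I^N_s)]ds$. The variable $\hat I^N_s$ has mean $m^N_s$, variance $\sigma_N^2(\E[Y_s(\hat Z^N)^2]+O(q_N))$ and fourth central moment $O(\sigma_N^4)$. So $|\E[h(\hat I^N_s)]-h(m^N_s)|\le C\sigma_N^2$, and Gronwall's inequality gives $\|m^N-\bar m^N\|\le C\sigma_N^2$. Since $\sigma_N^2/\eps_N=\theta\sqrt N$ and $\eps_N\le\sigma_N$, part 1 follows.

If $c>0$, then $q_N=\eps_N/(\theta\sqrt N)\to0$. For $h\in\mathcal C^2$, Taylor's formula and the moment bounds show that
\[\sigma_N^{-2}\big(\E[h(\hat I^N_s)]-h(m^N_s)\big)\to\tfrac12h''(m_s)\gamma(s,s),\]
boundedly in $s$. Hence the bounded functions $\beta^N:=(m^N-\bar m^N)/\sigma_N^2$ satisfy the equation for $\beta$ up to an error which tends to $0$ uniformly. By Gronwall's inequality, $\beta^N\to\beta$. Part 2 now follows from Theorem~\ref{T1} and
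\[\frac{\overline I^N-\bar m^N}{\eps_N}=\frac{\overline I^N-m^N}{\eps_N}+\theta\sqrt N\,\beta^N.\qedhere\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Here $a_N=0$, $m^N=0$, $\sigma_N=1$, $\eps_N=\sqrt{q_N}$ and $q=0$. By \eqref{eq:xi}, $\E[\xi_s\xi_t]=\E[\bar Z_s\bar Z_t]$. So $K=\varphi*d\xi$ has covariance $\gamma$, and the claims are parts 2 and 3 of Theorem~\ref{T1}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
Sections~\ref{ss:reform} and~\ref{ss:weights} did not use $\sigma q=0$. The process $M$ is the left-continuous version of $\varphi*d\Theta^N$, where by \eqref{eq:xiN}
\[\Theta^N_t:=\theta q_N\sum_jU_jZ^j_t=\eps_N\xi^N_t+a_N\int_0^t\kappa^N(\{s\})\,ds=\eps_NX^N_t+\int_0^tb^N_s\,ds,\qquad\|b^N_s\|_2\le C.\]
By \eqref{eq:tight}, $\Theta^N$ converges along a subsequence to a continuous process $\Theta$ on $[0,\infty)$. We mark independent copies by a prime.

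Suppose that functions $c^N$ as in the statement exist. By Lemma~\ref{l:average}, $\varphi*d(\Theta-\Theta')=0$. Integrating in time, we get $\int_0^t\varphi(t-s)(\Theta_s-\Theta'_s)ds=0$ for all $t$. By Titchmarsh's theorem \cite{Titchmarsh}, the convolution of two continuous functions on $[0,\infty)$ vanishes identically only if one of them does. Hence $\Theta=\Theta'$ almost surely.

To reach a contradiction, take $T=1$. We have $\E|\Theta^N_s|\le C\sqrt s$ and $\E|J_s(V^1)|\le\E[\|R^1_T\|_\cH\|J_s\|_\cH]\le C\sqrt s$. Thus $\E|I^{N,1}_s|\le C\sqrt s$ by \eqref{eq:conv}. For small $t$ and $N\ge1/t$, it follows that
\[\E[(X^N_t)^2]=\int_0^t\E[h(I^{N,1}_s)]\,ds\ge\tfrac12h(0)t.\]
By the Burkholder--Davis--Gundy inequality, $\E[(X^N_t)^4]\le C(t^2+t/N)\le Ct^2$. The Paley--Zygmund inequality gives $\PP(|X^N_t-(X^N_t)'|\ge c\sqrt t)\ge c$, with $c>0$ independent of $t$ and $N$. The drift $\int_0^tb^N_sds$ is $O(t)$ in $L^2$, and $\eps_N\to\sigma\sqrt q>0$. So for a small fixed $t>0$,
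\[\liminf_{N\to\infty}\PP\Big(|\Theta^N_t-(\Theta^N_t)'|\ge\tfrac12c\,\sigma\sqrt{qt}\Big)\ge\frac c2,\]
which contradicts $\Theta=\Theta'$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AN} Z. Agathe-Nerine. Multivariate Hawkes processes on inhomogeneous random graphs. \emph{Stochastic Process. Appl.} 152 (2022).
\bibitem{AH} M. Arnese and K. Hu. Quantitative propagation of chaos and universality for asymmetric Langevin spin glass dynamics. arXiv:2604.05234 (2026).
\bibitem{BAG} G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. \emph{Probab. Theory Related Fields} 102 (1995).
\bibitem{BBW} S. Bhamidi, A. Budhiraja and R. Wu. Weakly interacting particle systems on inhomogeneous random graphs. \emph{Stochastic Process. Appl.} 129 (2019).
\bibitem{Billingsley} P. Billingsley. \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.
\bibitem{BM} P. Br\'emaud and L. Massouli\'e. Stability of nonlinear Hawkes processes. \emph{Ann. Probab.} 24 (1996).
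\bibitem{Chevallier} J. Chevallier. Fluctuations for mean-field interacting age-dependent Hawkes processes. \emph{Electron. J. Probab.} 22 (2017).
\bibitem{CLP} F. Coppini, E. Lu\c{c}on and C. Poquet. Central limit theorems for global and local empirical measures of diffusions on Erd\H{o}s--R\'enyi graphs. \emph{Electron. J. Probab.} 28 (2023), no.~147.
\bibitem{DVJ} D. J. Daley and D. Vere-Jones. \emph{An Introduction to the Theory of Point Processes, Vol.~I}, 2nd ed. Springer, 2003.
\bibitem{DFH} S. Delattre, N. Fournier and M. Hoffmann. Hawkes processes on large networks. \emph{Ann. Appl. Probab.} 26 (2016).
\bibitem{DLZ} A. Dembo, E. Lubetzky and O. Zeitouni. Universality for Langevin-like spin glass dynamics. \emph{Ann. Appl. Probab.} 31 (2021).
\bibitem{ELL} X. Erny, E. L\"ocherbach and D. Loukianova. Mean field limits for interacting Hawkes processes in a diffusive regime. \emph{Bernoulli} 28 (2022).
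\bibitem{EK} S. N. Ethier and T. G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{Hawkes} A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. \emph{Biometrika} 58 (1971).
\bibitem{HF} T. Hayakawa and T. Fukai. Spontaneous and stimulus-induced coherent states of critically balanced neuronal networks. \emph{Phys. Rev. Research} 2 (2020).
\bibitem{HS} S. Heesen and W. Stannat. Fluctuation limits for mean-field interacting nonlinear Hawkes processes. \emph{Stochastic Process. Appl.} 139 (2021).
\bibitem{JS} J. Jacod and A. N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer, 2003.
\bibitem{LS} I. D. Landau and H. Sompolinsky. Coherent chaos in a recurrent neural network with structured connectivity. \emph{PLoS Comput. Biol.} 14 (2018).
\bibitem{PRS} P. Pfaffelhuber, S. Rotter and J. Stiefel. Mean-field limits for non-linear Hawkes processes with excitation and inhibition. \emph{Stochastic Process. Appl.} 153 (2022).
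\bibitem{SY} M. Shkolnikov and L. C. Yeung. Universal central limit theorem for non-exchangeable interacting diffusions. arXiv:2607.07598 (2026).
\bibitem{SCS} H. Sompolinsky, A. Crisanti and H. J. Sommers. Chaos in random neural networks. \emph{Phys. Rev. Lett.} 61 (1988).
\bibitem{Stiefel} J. Stiefel. Mean-field limits for non-linear Hawkes processes with inhibition on a Erd\H{o}s-R\'enyi-graph. arXiv:2207.02655 (2022).
\bibitem{Titchmarsh} E. C. Titchmarsh. The zeros of certain integral functions. \emph{Proc. London Math. Soc.} 25 (1926).
\bibitem{Touboul} J. Touboul. Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang. arXiv:2610.38893 (2026).
\bibitem{vVS} C. van Vreeswijk and H. Sompolinsky. Chaos in neuronal networks with balanced excitatory and inhibitory activity. \emph{Science} 274 (1996).
\end{thebibliography}

\end{document}
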